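# Beyond Tau-Rho Equality: Subset Sums on the Boundary of Implicit Dependence Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yanpaisan, Santiwipanont, Scherer and Sumetkijakan (2026) proved that Kendall's tau equals Spearman's rho for the Markov product $C_{e,\alpha}\ast C_{\beta,e}$, where $\alpha,\beta$ are piecewise linear monotonic surjections (PLMS). They asked which pairs $(\tau,\rho)$ occur when $\alpha,\beta$ are fixed and arbitrary joining copulas are allowed in the product. We construct maps for which this region touches a supporting line exactly at the subset sums of $n$ prescribed numbers in $[1/2,1]$, up to an affine change of coordinates. Consequently, maps with $3n$ branches can produce at least $2^n-2$ corners, and membership in the region is NP-hard for rational data written in binary. We also determine the maximal value of $|\tau-\rho|$ up to a universal constant factor for every pair of PLMS, and characterize the joining families that give $\tau=\rho$ for all such pairs.

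**Keywords:** Generalized Markov product; Implicit dependence copulas; Kendall's tau; NP-hardness; Spearman's rho.

## 1 Introduction: The range of $\rho_C$ given $\tau_C$

Many regions determined by bivariate dependence measures are now known explicitly. Schreyer, Paulin and Trutschnig [10] found the set of all pairs $(\tau_C,\rho_C)$; see, e.g., [1, 6] for recent results on other measures.

In [11], the identity $\tau_C=\rho_C$ is proved for $C=C_{e,\alpha}\ast C_{\beta,e}$ with PLMS $\alpha,\beta$. It can fail for the generalized product $C_{e,\alpha}\ast_{\mathcal A}C_{\beta,e}$, and that paper closes with the following problems for a given pair $\alpha,\beta$. *For which joining families $\mathcal A$ does the equality survive? What is the largest value of $|\tau-\rho|$? Which values of $\rho$ are compatible with a prescribed $\tau$?* The closest earlier result is [11, Example 10], which computes both coefficients for tent maps and two-step families.

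Our main result is a lower bound for the last problem. Unless $\mathrm P=\mathrm{NP}$, no description of the range allows membership to be tested in polynomial time for rational data in binary. Hardness is familiar for *matrices* of dependence coefficients, where the number of random variables grows: Kendall's tau matrices form the cut polytope [7], for which membership is hard [9], and realizing tail-dependence matrices is NP-complete [4]. Here there are two random variables and two coefficients, and the difficulty comes from the constraint $\alpha(X)=\beta(Y)$.

The extremal copulas in our construction are modifications of ordinal sums of $W$. Up to reflection, such ordinal sums also trace the non-convex boundary in [10]. We use the partition to create many independent non-convex choices, and prove that no joining family gains by coupling them.

Section 2 provides comparison formulas. Section 3 contains the construction and the hardness theorem. Section 4 solves the discrepancy problem up to a constant factor, and the equality problem when it is posed for all pairs of PLMS at once. Section 5 lists what remains open.

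## 2 Preliminaries and notation

Let $\mathbb I=[0,1]$, let $e$ be the identity on $\mathbb I$, and let $M,W,\Pi$ be the comonotonicity, countermonotonicity and independence copulas. For independent vectors $(X,Y)\sim C$ and $(X',Y')\sim D$,
$$\mathbb E\big[\operatorname{sgn}(X-X')\operatorname{sgn}(Y-Y')\big]=4\int C\,dD-1=4\int D\,dC-1,\tag{2.1}$$
see [8, Section 5.1]. For $D=C$ this quantity is $\tau_C$, while $\rho_C=12\iint C\,dx\,dy-3=12\,\mathbb E[XY]-3$.

A map $\alpha$ is a *PLMS* with partition $0=a_0<\dots<a_P=1$ if it sends each $(a_{i-1},a_i)$ affinely onto $(0,1)$. Its $i$th *branch* has length $p_i=a_i-a_{i-1}$ and sign $\varepsilon_i=\pm1$, according to whether it increases or decreases. We denote its affine inverse by $x_i:\mathbb I\to[a_{i-1},a_i]$. For a second PLMS $\beta$, the corresponding symbols are $Q,b_j,q_j,\delta_j,y_j$. For uniform $U$, the copulas of $(U,\alpha(U))$ and $(\beta(U),U)$ are $C_{e,\alpha}$ and $C_{\beta,e}$.

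A *joining family* is a family of copulas $\mathcal A=(A_t)_{t\in\mathbb I}$ such that each $t\mapsto A_t(u,v)$ is measurable. The *generalized Markov product* [3] is
$$C[\mathcal A](x,y):=C_{e,\alpha}\ast_{\mathcal A}C_{\beta,e}(x,y)=\int_0^1A_t\Big(\sum_{i:\,x_i(t)\le x}p_i,\ \sum_{j:\,y_j(t)\le y}q_j\Big)dt.\tag{2.2}$$
We write $\mu[\mathcal A]$, $\tau[\mathcal A]$, $\rho[\mathcal A]$ for its measure and coefficients, and identify a copula with the corresponding constant family. The objects of our study are
$$\Omega(\alpha,\beta)=\big\{(\tau[\mathcal A],\rho[\mathcal A]):\mathcal A\text{ a joining family}\big\},\qquad \Delta(\alpha,\beta)=\sup_{\mathcal A}\big|\tau[\mathcal A]-\rho[\mathcal A]\big|.$$
In this notation, Theorems 5 and 7 of [11] state that
$$\tau_{C_{\beta,e}}=\rho_{C_{\beta,e}}=\sum_j\delta_jq_j^2,\qquad \tau[\Pi]=\rho[\Pi]=\Big(\sum_i\varepsilon_ip_i^2\Big)\Big(\sum_j\delta_jq_j^2\Big).\tag{2.3}$$

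Let $\pi_{ij}(t)$ be the $A_t$-measure of $[a_{i-1},a_i]\times[b_{j-1},b_j]$. Take $T$ uniform and, given $T=t$, draw $(I,J)$ from $\pi(t)$. By (2.2),
$$(X,Y):=(x_I(T),y_J(T))\sim C[\mathcal A].$$
Every measurable family of nonnegative matrices with margins $(p_i)$ and $(q_j)$ arises in this way, from checkerboard copulas. Thus the $C[\mathcal A]$ are exactly the laws of uniform pairs satisfying $\alpha(X)=\beta(Y)$. Each of $I,J$ is independent of $T$, and for $t,t'\in(0,1)$,
$$\mathbb P\big(X\le x_i(t)\mid T=t'\big)=\begin{cases}x_i(1)&\text{if }t'<t,\\ x_i(0)&\text{if }t'>t.\end{cases}\tag{2.4}$$
The analogous formula holds for $Y$.

For $1\le i<P$ and $1\le j<Q$, consider the rectangle
$$R_{ij}(t)=[x_i(t),x_{i+1}(t))\times[y_j(t),y_{j+1}(t)).$$
Its width $g_i(t)$ and height $\tilde g_j(t)$ are affine in $t$.

**Lemma 1.** *For joining families $\mathcal A,\mathcal B$, put $z_{ij}(t)=A_t(a_i,b_j)-B_t(a_i,b_j)$. Then*
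$$\rho[\mathcal A]-\rho[\mathcal B]=12\sum_{i,j}\int_0^1z_{ij}\,g_i\,\tilde g_j\,dt,\qquad \tau[\mathcal A]-\tau[\mathcal B]=4\sum_{i,j}\int_0^1z_{ij}(t)\,\big(\mu[\mathcal A]+\mu[\mathcal B]\big)(R_{ij}(t))\,dt.$$

*Proof.* By (2.2), $C[\mathcal A]-C[\mathcal B]=\sum_{i,j}\int z_{ij}(t)\mathbf 1_{R_{ij}(t)}\,dt$. Integrate this identity, using $\tau_C-\tau_D=4\int(C-D)\,d(C+D)$, which follows from (2.1). ∎

For bounded measurable functions on $\mathbb I$, write
$$\bar f=\int_0^1f\,dt,\qquad \omega(f,h)=\iint_{\mathbb I^2}\operatorname{sgn}(t-t')f(t)h(t')\,dt\,dt'.$$
The form $\omega$ is antisymmetric.

**Lemma 2.** *Put $z_{ij}(t)=A_t(a_i,b_j)-a_ib_j$ and $Z_{ij}(t)=\pi_{ij}(t)-p_iq_j$. Then*
$$\rho[\mathcal A]-\tau[\mathcal A]=\sum_{i,j}\int_0^1z_{ij}\,\ell_{ij}\,dt-\mathcal Q,$$
*where*
$$\ell_{ij}(t)=12g_i(t)\tilde g_j(t)-8t\,g_i(1)\tilde g_j(1)-8(1-t)\,g_i(0)\tilde g_j(0),$$
$$\mathcal Q=\sum_{i,j,k,l}\operatorname{sgn}(i-k)\operatorname{sgn}(j-l)\bar Z_{ij}\bar Z_{kl}+\sum_{i,j}\varepsilon_i\delta_j\bar Z_{ij}^{\,2}+\sum_i\varepsilon_iU_i+\sum_j\delta_jV_j,$$
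$$U_i=\sum_{j,l}\operatorname{sgn}(j-l)\,\omega(Z_{ij},Z_{il}),\qquad V_j=\sum_{i,k}\operatorname{sgn}(i-k)\,\omega(Z_{ij},Z_{kj}).$$

**Lemma 3.** *The set $\Omega(\alpha,\beta)$ is compact. For each attainable value $\tau_0$ of Kendall's tau, the attainable values of Spearman's rho form an interval $[\rho_{\min}(\tau_0),\rho_{\max}(\tau_0)]$.*

Lemmas 2 and 3 are proved in the Appendix.

## 3 Regions generated by a pair of PLMS

### 3.1 Subset sums on the boundary

For the maps of [11, Example 10], the region has a simple shape.

**Example 4.** Let $\alpha,\beta$ be tent maps with peaks at $a,b\in(0,1)$, and put $r=\min\{a,b,1-a,1-b\}$. The function $h(t)=A_t(a,b)-W(a,b)$ can be any measurable function with values in $[0,r]$. Here $g_1=\tilde g_1=1-t$, $\mathcal Q=0$ and $\bar\ell_{11}=0$. Lemmas 1 and 2 give $\tau[W]=\rho[W]=:\tau_0$ and
$$\tau[\mathcal A]=\tau_0+8\int_0^1h(t)(1-t)\,dt,\qquad \rho[\mathcal A]=\tau_0+12\int_0^1h(t)(1-t)^2\,dt.$$
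The ratio of the two weights is monotone. For a fixed first integral, the second is therefore extremal when $h/r$ is the indicator of an initial or terminal interval. Hence
$$\Omega(\alpha,\beta)=\big\{(\tau_0+4rz,\ \tau_0+4rz'):\ z\in\mathbb I,\ z^{3/2}\le z'\le1-(1-z)^{3/2}\big\},\qquad\Delta(\alpha,\beta)=\frac{16r}{27}.$$

To obtain complicated regions, we separate pairs of short branches by long ones.

**Definition 5.** Given $s_1,\dots,s_n\in[0,1/2]$, set $N=3n$, $L=32N^2$ and
$$c_k=\frac1{1+s_k+s_k^2/6},\qquad d_k=(1+s_k)c_k,$$
$$(\lambda_1,\dots,\lambda_N)=(c_1,d_1,L,\ c_2,d_2,L,\ \dots,\ c_n,d_n,L),\qquad S=\sum_i\lambda_i.$$
The associated *separated pair* consists of the PLMS $\alpha$ with increasing branches of lengths $p_i=\lambda_i/S$, and $\beta=1-\alpha$.

Each $c_k^2$ can be prescribed arbitrarily in $[1/2,1]$. Moreover,
$$\tfrac12\le c_k\le d_k,\qquad \tfrac9{10}\le d_k\le1,\qquad c_kd_k+\tfrac16(d_k-c_k)^2=c_k.\tag{3.1}$$
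For a separated pair, $C[M]$ is an ordinal sum of copies of $W$, so $\tau[M]=1-2\sum p_i^2$ and $\rho[M]=1-2\sum p_i^3$. We use the affine coordinates
$$\varphi[\mathcal A]=\frac{S^2}4\big(\tau[M]-\tau[\mathcal A]\big),\qquad \psi[\mathcal A]=\frac{S^3}{12}\big(\rho[M]-\rho[\mathcal A]\big).$$
Maximizing $\rho$ for given $\tau$ means minimizing $\psi$ for given $\varphi$.

**Theorem 6** (Subset sums as a contact set). *For a separated pair, let*
$$\Gamma=\Big\{\sum_{k\in F}c_k^2:\ F\subseteq\{1,\dots,n\}\Big\}.$$
*Every joining family satisfies*
$$\psi[\mathcal A]\ \ge\ \varphi[\mathcal A]+\tfrac15\operatorname{dist}(\varphi[\mathcal A],\Gamma).\tag{3.2}$$
*For each $\gamma\in\Gamma$, some constant family has $\varphi=\psi=\gamma$. Thus the line $\psi=\varphi$ supports the region and meets it exactly in $\{(\gamma,\gamma):\gamma\in\Gamma\}$.*

*Proof.* Here $x_i(t)=a_{i-1}+tp_i$ and $y_j(t)=a_j-tp_j$. Put $G_i(t)=(1-t)\lambda_i+t\lambda_{i+1}$. The rectangle $R_{ij}(t)$ has width $G_i(t)/S$ and height $G_j(1-t)/S$, and
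$$G_i(t)G_i(1-t)=\lambda_i\lambda_{i+1}+t(1-t)(\lambda_{i+1}-\lambda_i)^2.\tag{3.3}$$
For $1\le i,j<N$, define
$$w_{ij}(t)=S\big(\min\{a_i,a_j\}-A_t(a_i,a_j)\big)=\begin{cases}S\,\mathbb P(I\le i,\ J>j\mid T=t)&\text{if }i\le j,\\ S\,\mathbb P(I>i,\ J\le j\mid T=t)&\text{if }i\ge j.\end{cases}\tag{3.4}$$
Call the indices $i=3k-2$ *inner*, and the remaining indices in $\{1,\dots,N-1\}$ *outer*. At an outer index, one of $\lambda_i,\lambda_{i+1}$ equals $L$.

**Step 1: Families that only swap short branches.** Given measurable functions $h_k:\mathbb I\to[0,c_k]$, set
$$\pi_{i,i+1}(t)=\pi_{i+1,i}(t)=h_k(t)/S\qquad(i=3k-2),$$
and put all remaining mass on the diagonal. We call the resulting family a *swap family*. It has $w_{ii}=h_k$ for $i=3k-2$, and all other $w_{ij}$ vanish.

To compute its tau, fix $t<t'$ and draw $(I,J)$ and $(I',J')$ independently from $\pi(t)$ and $\pi(t')$. Then $X'>X$ exactly when $I'\ge I$, and $Y'>Y$ exactly when $J'>J$. Discordance is the disjoint union of
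$$D_1=\{I'\ge I,\ J'\le J\},\qquad D_2=\{I'<I,\ J'>J\}.$$
The margins give
$$\mathbb P(D_1)-\mathbb P(D_2)=\mathbb P(J'\le J)-\mathbb P(I'<I)=\sum_ip_i^2.$$
On $D_2$ we have $(J'-I')+(I-J)=(I-I')+(J'-J)\ge2$. For a swap family, this forces $(I',J')=(i,i+1)$ and $(I,J)=(i+1,i)$ with $i$ inner. The probability of discordance is therefore
$$\sum_ip_i^2+2S^{-2}\sum_kh_k(t)h_k(t').$$
Averaging over $t<t'$ gives the first formula below. The second follows from Lemma 1, (3.3) and (3.1):
$$\varphi=\sum_k\bar h_k^{\,2},\qquad \psi=\sum_k\Big[c_k\bar h_k+(d_k-c_k)^2\int_0^1h_k(t)\big(t(1-t)-\tfrac16\big)dt\Big].\tag{3.5}$$
Taking $h_k\equiv c_k$ for $k\in F$ and $h_k\equiv0$ otherwise attains every point $(\gamma,\gamma)$ with $\gamma\in\Gamma$.

**Step 2: The inequality for swap families.** Let $\nu_k=\min\{\bar h_k,c_k-\bar h_k\}$. The function $t(1-t)-\frac16$ has mean zero and modulus at most $\frac16$. Applying this to both $h_k$ and $c_k-h_k$ shows that the integral in (3.5) is at least $-\nu_k/6$. By (3.1),
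$$\psi-\varphi\ge\sum_k\big[\bar h_k(c_k-\bar h_k)-c_k(1-d_k)\nu_k\big]\ge\sum_k\big(d_k-\tfrac12\big)c_k\nu_k\ge\frac25\sum_kc_k\nu_k.$$
The distance from $\bar h_k^{\,2}$ to $\{0,c_k^2\}$ is at most $2c_k\nu_k$. This proves (3.2) for swap families.

**Step 3: Reduction to a swap family.** Let $\mathcal A$ be arbitrary. Define a swap family $\mathcal A'$ by $h_k=\min\{w_{ii},c_k\}$ for $i=3k-2$, and denote its array (3.4) by $w'$. Put
$$\zeta_{ij}=w_{ij}-w'_{ij}\ge0,\qquad m(t)=\max_{i\text{ outer}}w_{ii}(t).$$
We claim that $\zeta_{ij}\le m$ for all $i,j$.

- If $i\ne j$, then (3.4) gives $w_{ij}\le w_{ll}$ for every $l$ between $i$ and $j$, endpoints included. At least one such $l$ is outer.
- If $i=j$ is outer, the claim holds by definition.
- If $i=j=3k-2$, then $w_{ii}\le c_k+w_{i-1,i-1}\le c_k+m$, where $w_{00}:=0$. Hence $\zeta_{ii}\le m$.

Write $\sigma_{ij}=\min\{G_i(t),G_j(1-t)\}$ and $\chi_{ij}=G_i(t)G_j(1-t)$. A copula assigns to a rectangle at most the length of its shorter side. Lemma 1 thus gives
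$$\psi[\mathcal A]-\psi[\mathcal A']=\int_0^1\sum_{i,j}\zeta_{ij}\chi_{ij}\,dt,\qquad 0\le\varphi[\mathcal A]-\varphi[\mathcal A']\le2\int_0^1\sum_{i,j}\zeta_{ij}\sigma_{ij}\,dt.$$
We have $4\sigma_{ij}\le\frac12\sigma_{ij}^2+8\le\frac12\chi_{ij}+8$. At an outer index attaining $m(t)$, we have $\zeta_{ii}=m$, and $\chi_{ii}\ge L/2$ by (3.3). For every $t$, it follows that
$$\sum_{i,j}\zeta_{ij}(\chi_{ij}-4\sigma_{ij})\ge\frac12\sum_{i,j}\zeta_{ij}\chi_{ij}-8\sum_{i,j}\zeta_{ij}\ge\Big(\frac L4-8N^2\Big)m=0.$$
Therefore $\psi[\mathcal A]-\psi[\mathcal A']\ge2(\varphi[\mathcal A]-\varphi[\mathcal A'])$. Together with Step 2, this yields
$$\psi[\mathcal A]-\varphi[\mathcal A]\ge\tfrac15\operatorname{dist}(\varphi[\mathcal A'],\Gamma)+\big|\varphi[\mathcal A]-\varphi[\mathcal A']\big|\ge\tfrac15\operatorname{dist}(\varphi[\mathcal A],\Gamma).\qquad∎$$

### 3.2 Corners and computational hardness

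The first consequence needs no complexity assumption.

**Corollary 7.** *For every $n\ge1$, there are PLMS $\alpha,\beta$ with $3n$ branches each such that $\rho_{\max}$ fails to be differentiable at $2^n-2$ or more interior points of its domain.*

*Proof.* Choose $c_k^2=(1+2^{-k})/2$. The subset sums are distinct, since the fractional part of twice the sum determines the subset. Let $\Psi(z)$ be the least value of $\psi$ subject to $\varphi=z$. Each $\gamma\in\Gamma$ other than the smallest and largest is interior to the domain of $\Psi$. By Theorem 6, $\Psi(z)-z$ vanishes at $\gamma$ and is at least $|z-\gamma|/5$ nearby. Hence $\Psi$ is not differentiable at $\gamma$. ∎

In the next statement, a PLMS is encoded by its partition and signs. Rational numbers are given by their numerators and denominators in binary.

**Theorem 8** (Hardness of the range problem). *Given PLMS $\alpha,\beta$ with rational partitions and rational numbers $\tau_0,\rho_0$, it is NP-hard to decide whether $(\tau_0,\rho_0)\in\Omega(\alpha,\beta)$. It is also NP-hard to approximate $\rho_{\max}(\tau_0)$, for attainable $\tau_0$, within a rational error that is part of the input. Both statements hold even if all branches of $\alpha$ increase and $\beta=1-\alpha$.*

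*Proof.* We reduce from the NP-complete problem Subset Sum [5]: given positive integers $m_1,\dots,m_\nu$ and $B\le\sum m_k$, does some subcollection sum to $B$?

Put $K=1+\sum m_k$ and $n=2\nu$. Let $\hat m_1,\dots,\hat m_n$ consist of $K+m_1,\dots,K+m_\nu$ and $\nu$ copies of $K$. The instance is solvable exactly when some subcollection of the $\hat m_k$ sums to $\nu K+B$. Indeed, one can pad a solution with copies of $K$, and conversely reduce modulo $K$.

Set $\eta=1/(200K)$. On $[0,1/2]$, the function $s\mapsto(1+s+s^2/6)^{-2}$ is decreasing and $3$-Lipschitz, and its range contains $[1/2,1]$. Bisection therefore finds dyadic numbers $s_k$ with $O(\log(nK))$ bits such that
$$\big|c_k^2-\hat m_k/(2K)\big|\le\eta/n.$$
Form the separated pair, put $z=(\nu K+B)/(2K)-\eta$, and let $(\tau_0,\rho_0)$ be the point with coordinates
$$(\varphi,\psi)=(z,\ z+2\eta).$$
All these data are rational and are computed in polynomial time.

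First, the section $\varphi=z$ always contains a point with $\psi>z+2\eta$. Let $\gamma_*=\sum c_k^2$. Then $z\ge1/4$ and $\gamma_*\ge z+1/2$. By (3.5), the swap family $h_k\equiv c_k\sqrt{z/\gamma_*}$ has $\varphi=z$ and
$$\psi=\sqrt{z\gamma_*}\ge z+\tfrac18>z+2\eta.$$

**Case 1: The instance is solvable.** Then some $\gamma\in\Gamma$ lies in $[z,z+2\eta]$. Mix the family attaining $(\gamma,\gamma)$ with $M$ until $\varphi=z$. This does not increase $\psi$, so the section contains a point with $\psi\le z+2\eta$. Lemma 3 gives $(\tau_0,\rho_0)\in\Omega(\alpha,\beta)$.

**Case 2: The instance is not solvable.** Every subset sum of the numbers $\hat m_k/(2K)$ differs from $z+\eta$ by at least $1/(2K)=100\eta$. Hence $\operatorname{dist}(z,\Gamma)\ge98\eta$. By (3.2), the whole section satisfies $\psi\ge z+19\eta$, so $(\tau_0,\rho_0)\notin\Omega(\alpha,\beta)$.

Approximating the least $\psi$ within $\eta$, that is, $\rho_{\max}(\tau_0)$ within $12\eta/S^3$, also distinguishes the two cases. ∎

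**Remark 9.** (a) The witnesses in Case 1 are constant families, and the proof of Lemma 3 preserves constancy. So Theorem 8 also holds if only constant, or only piecewise constant, families are admitted. Reflecting $Y$ gives the corresponding statements, with $\rho_{\min}$, for two maps whose branches all increase.

(b) The precision must be part of the input, because any fixed accuracy can be reached in polynomial time in the following sense. Each argument of $A_t$ in (2.2) jumps at most once as $t$ varies. Averaging $A_t$ over each of $m$ equal intervals thus changes $C[\mathcal A]$ uniformly by at most $2/m$. Replace each average by an element of a fixed finite $1/m$-net of rational checkerboard copulas. This gives a finite list of families, independent of $\alpha,\beta$, that approximates every point of $\Omega(\alpha,\beta)$ within $36/m$ in each coordinate. Lemmas 1 and 2 evaluate each listed family in polynomial time.

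## 4 Discrepancy and equality for generalized products

### 4.1 The maximal discrepancy

Although the exact region is hard to compute, the size of $\Delta$ is governed by the longest branch alone.

**Theorem 10** (Order of the discrepancy). *For PLMS $\alpha,\beta$, let $\theta=1-\max\{p_1,\dots,p_P,q_1,\dots,q_Q\}$. Then*
$$\frac{3}{64}\,\theta\le\Delta(\alpha,\beta)\le2\theta(1+\theta).$$
*For every $\theta\in(0,1/2]$, some pair has $\Delta(\alpha,\beta)\ge2\theta(1-\theta)$. Thus the upper bound is asymptotically sharp as $\theta\to0$.*

The proof is deferred to the Appendix. In particular, $\tau=\rho$ holds for every joining family if and only if one of the two maps has a single branch.

**Remark 11.** By [11, Theorem 13], Chatterjee's coefficients of $C[\Pi]$ in the two directions are $1-3\sum a_ia_{i-1}p_i=\sum p_i^3$ and $\sum q_j^3$. Their maximum $\xi^*$ satisfies $\theta\le1-\xi^*\le3\theta$, and so
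$$\tfrac1{64}(1-\xi^*)\le\Delta(\alpha,\beta)\le4(1-\xi^*).$$

### 4.2 Joining families that preserve the equality

By (2.3), the family $\Pi$ gives $\tau=\rho$ for every pair of PLMS. We now find all families with this property.

**Theorem 12** ($\tau=\rho$ for all pairs). *For a joining family $\mathcal A$, put $H_{u,v}(t)=A_t(u,v)-uv$. Then $\tau[\mathcal A]=\rho[\mathcal A]$ for all PLMS $\alpha,\beta$ if and only if, for all $u,v,u',v'\in\mathbb I$,*
$$\int_0^1t^mH_{u,v}(t)\,dt=0\quad(m=0,1,2)\qquad\text{and}\qquad\omega(H_{u,v},H_{u',v'})=0.\tag{4.1}$$
*In that case, the common value is $\big(\sum_i\varepsilon_ip_i^2\big)\big(\sum_j\delta_jq_j^2\big)$.*

*Proof.* In Lemma 2, all $z_{ij}$ and $Z_{ij}$ are linear combinations of the $H_{u,v}$. The polynomials $\ell_{ij}$ and $g_i\tilde g_j$ have degree at most two. Hence (4.1) implies $\tau[\mathcal A]=\rho[\mathcal A]=\rho[\Pi]$ by Lemmas 1 and 2.

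Conversely, assume equality for all pairs. Let $\alpha,\beta$ each have two branches of opposite signs, with breakpoints $u,v$. Then $Z_{ij}=(-1)^{i+j}H_{u,v}$ and $\mathcal Q=0$. Each of $g_1,\tilde g_1$ can be either $t$ or $1-t$, so $H_{u,v}$ is orthogonal to
$$12t^2-8t,\qquad12t(1-t),\qquad12(1-t)^2-8(1-t).$$
These span the polynomials of degree at most two, which proves the moment conditions.

For an arbitrary pair, Lemma 2 now reduces to $\sum\varepsilon_iU_i+\sum\delta_jV_j=0$. The numbers $U_i,V_j$ do not depend on the signs, which we may choose freely. Thus they all vanish.

Let $(u,u')$ be the $i$th interval of $\alpha$, and let $\beta$ have partition $0<v<v'<1$. Since $Z_{i1}+Z_{i2}+Z_{i3}=0$, we have $U_i=-2\omega(Z_{i1},Z_{i1}+Z_{i2})$. Therefore
$$\omega\big(H_{u',v}-H_{u,v},\ H_{u',v'}-H_{u,v'}\big)=0.$$
This extends to all $u,u',v,v'\in\mathbb I$, by antisymmetry and because $H_{u,v}=0$ on the boundary of the square. Taking $u=0$ gives $\omega(H_{u',v},H_{u',v'})=0$. Expanding the last display then yields
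$$\omega(H_{u,v},H_{u',v'})+\omega(H_{u',v},H_{u,v'})=0.$$
The same argument with $V_j$ gives
$$\omega(H_{u,v},H_{u',v'})+\omega(H_{u,v'},H_{u',v})=0.$$
Adding the two identities proves (4.1). ∎

**Example 13.** Let $f:\mathbb I\to[-1,1]$ be orthogonal to $1,t,t^2$ and not almost everywhere zero. The Farlie–Gumbel–Morgenstern copulas
$$A_t(u,v)=uv+f(t)\,uv(1-u)(1-v)$$
satisfy (4.1). They extend the identity (2.3) to copulas that differ from $C[\Pi]$ whenever $P,Q\ge2$. One may take $f$ equal to $-\frac13,1,-1,\frac13$ on the four quarters of $\mathbb I$.

Four steps are necessary. For a nonzero function with at most three steps, some polynomial of degree at most two matches its signs and so is not orthogonal to it. A family with at most three steps therefore satisfies (4.1) only if $A_t=\Pi$ almost everywhere.

## 5 Conclusion and further research

For generalized Markov products of copulas generated by PLMS, we have obtained the following answers to the problems of [11].

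- The range of $\rho$ for given $\tau$ is a compact interval. Its upper endpoint can have exponentially many corners, and membership is NP-hard for binary rational input.
- The maximal discrepancy is comparable to one minus the length of the longest branch.
- A joining family preserves $\tau=\rho$ for all pairs exactly when it satisfies (4.1). For a single pair, we have only the explicit quadratic equation supplied by Lemma 2.

Our reduction uses exponentially small accuracy and the non-convexity of the region. It therefore leaves two computational questions open. *Can $\Omega(\alpha,\beta)$ be approximated within $\epsilon$ in time polynomial in the input size and $1/\epsilon$? Is the exact value of $\Delta(\alpha,\beta)$ hard to compute?* We also do not know the best lower constant in Theorem 10, or whether $2\theta(1-\theta)$ is the exact upper bound for $\theta\le1/2$.

## 6 Appendix: Proofs

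*Proof of Lemma 2.* Let $\nu=\mu[\mathcal A]-\mu[\Pi]$. The left side of (2.1) is bilinear in the two measures, so
$$\tau[\mathcal A]-\tau[\Pi]=8\int\big(C[\mathcal A]-C[\Pi]\big)\,d\mu[\Pi]+\iint\operatorname{sgn}(x-x')\operatorname{sgn}(y-y')\,d\nu\,d\nu.$$
The first term equals $8\sum_{i,j}\int z_{ij}(t)\,\mu[\Pi](R_{ij}(t))\,dt$. Under $\mu[\Pi]$, the coordinates are independent given $T$. Hence (2.4) gives
$$\mu[\Pi](R_{ij}(t))=t\,g_i(1)\tilde g_j(1)+(1-t)\,g_i(0)\tilde g_j(0).$$
In the second term, $\nu$ places mass $Z_{ij}(t)\,dt$ at $(x_i(t),y_j(t))$. Almost everywhere,
$$\operatorname{sgn}\big(x_i(t)-x_k(t')\big)=\operatorname{sgn}(i-k)+\varepsilon_i\mathbf 1_{\{i=k\}}\operatorname{sgn}(t-t').$$
Multiplying by the analogous expression for $y_j(t)-y_l(t')$ and integrating gives the four sums in $\mathcal Q$. Lemma 1 and $\tau[\Pi]=\rho[\Pi]$ complete the proof. ∎

*Proof of Lemma 3.* Every sequence of admissible matrix functions $\pi(\cdot)$ has a weak-$*$ convergent subsequence in $L^\infty$. The limit is nonnegative and has the same margins. The corresponding copulas converge pointwise, hence uniformly, so their coefficients converge. This proves compactness.

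Suppose that $\tau[\mathcal A]=\tau[\mathcal B]=\tau_0$ and $\rho[\mathcal A]<\rho_0<\rho[\mathcal B]$. By Lemma 1, both coefficients are monotone under the pointwise order of families. Mixing $\mathcal A$ with $M$ gives a family with $\rho=\rho_0$ and $\tau\ge\tau_0$. Mixing $\mathcal B$ with $W$ gives one with $\rho=\rho_0$ and $\tau\le\tau_0$. Along the segment between these two families, $\rho$ is constant and $\tau$ is continuous. Hence $(\tau_0,\rho_0)$ is attained. ∎

*Proof of Theorem 10.* Write $\Delta=\Delta(\alpha,\beta)$.

**Lower bound.** Assume $\theta>0$ and take an interval $[a_{i-1},a_i]$ containing $1/2$. The numbers $a_{i-1}$ and $1-a_i$ are at most $1/2$, and their sum is at least $\theta$. Thus $\alpha$ has a partition point $a$ with $\min\{a,1-a\}\ge\theta/2$. Choose $b$ for $\beta$ in the same way. The interval
$$\mathcal J=[W(a,b)-ab,\ M(a,b)-ab]$$
contains $0$ and has length $r=\min\{a,b,1-a,1-b\}\ge\theta/2$.

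Let $\Lambda_a(u)=\min\{u/a,(1-u)/(1-a)\}$. For measurable $h:\mathbb I\to\mathcal J$, the functions
$$A_t(u,v)=uv+h(t)\Lambda_a(u)\Lambda_b(v)$$
are $2\times2$ checkerboard copulas. All $Z_{ij}$ are multiples of $h$, so $\mathcal Q=c\,\bar h^2$ with $c$ independent of $h$.

Put $s=t-1/2$. Since $g_i(1/2)=(p_i+p_{i+1})/2$ and the trapezoidal rule on this partition is exact for $\Lambda_a$, there are constants $E,F$ with
$$\sum_i\Lambda_a(a_i)g_i(t)=\tfrac12+Es,\qquad\sum_j\Lambda_b(b_j)\tilde g_j(t)=\tfrac12+Fs.$$
Lemma 2 becomes
$$\rho[\mathcal A]-\tau[\mathcal A]=\int_0^1h(t)\big[1+2(E+F)s+EF(12s^2-2)\big]dt-c\,\bar h^2.\tag{6.1}$$
For constant $h$, this is the polynomial $(1-EF)h-ch^2$, whose modulus on $\mathcal J$ is at most $\Delta$. By Markov's inequality, a quadratic bounded by $\Delta$ on an interval of length $r$ has derivative bounded there by $8\Delta/r$. Hence $|1-EF|\le8\Delta/r$.

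Next take $h=h_0\pm\frac r2\operatorname{sgn}(|s|-\frac14)$, where $h_0$ is the midpoint of $\mathcal J$. Both choices have mean $h_0$, and the two values of (6.1) differ by $\frac34rEF$. Hence $|EF|\le8\Delta/(3r)$. Adding the two estimates gives $1\le32\Delta/(3r)$, and so $\Delta\ge3\theta/64$.

**Upper bound.** Daniels' inequality $|3\tau-2\rho|\le1$ (see [2, 8]) implies $\Delta\le2/3$. We may therefore assume $\theta\le1/3$. Interchanging the coordinates if necessary, let a longest branch belong to $\alpha$. Replacing $(\alpha,\beta)$ by $(1-\alpha,1-\beta)$ does not change the class of copulas, so we may take this branch to be increasing. Reflecting $Y$ negates both coefficients and preserves $\theta$, so it suffices to bound $\tau-\rho$ from above.

Write the interval of the longest branch as $(a,1-b)$, where now $a+b=\theta$. Put $X_*=a+(1-\theta)T$, so that $X=X_*$ on this branch. Let primes denote an independent copy, and set
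$$\kappa(x)=\operatorname{sgn}x-3x,\qquad\Sigma=\operatorname{sgn}(Y'-Y).$$
Since $\rho=3\,\mathbb E[(X'-X)\Sigma]$, we have $\tau-\rho=\mathbb E[\kappa(X'-X)\Sigma]$. By symmetry between the two copies, this equals $E_0+2E_1+E_2$, where
$$\begin{aligned}
E_0&=\mathbb E\big[\kappa(X_*'-X_*)\Sigma\big],\\
E_1&=\mathbb E\big[\big(\kappa(X_*'-X)-\kappa(X_*'-X_*)\big)\Sigma\big],\\
E_2&=\mathbb E\big[\big(\kappa(X'-X)-\kappa(X_*'-X)-\kappa(X'-X_*)+\kappa(X_*'-X_*)\big)\Sigma\big].
\end{aligned}$$

Let $q$ be the largest length of a decreasing branch of $\beta$, with $q=0$ if there is none. Since $(T,Y)\sim C_{\beta,e}$, formula (2.3) gives
$$E_0=\tau_{C_{\beta,e}}-(1-\theta)\rho_{C_{\beta,e}}=\theta\sum_j\delta_jq_j^2\le\theta\big((1-q)^2-q^2\big)=\theta(1-2q).$$

The integrand of $E_2$ vanishes unless both $X$ and $X'$ lie outside $(a,1-b)$. Its linear terms cancel. Its first three sign terms add up to a number of modulus at most one, whether $X$ and $X'$ lie on the same side of the interval or on opposite sides. Thus $E_2\le2\theta^2$.

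For $E_1$, condition on $T=t$, $I$ and $J$, and put $f=\delta_Jq_J\ge-q$. Since $y_J(1)=Y+(1-t)f$ and $y_J(0)=Y-tf$, formula (2.4) gives the conditional expectations
$$\mathbb E[\mathbf 1_{\{T'<t\}}\Sigma]=t(1-2Y)-2t(1-t)f,\qquad\mathbb E[\mathbf 1_{\{T'>t\}}\Sigma]=(1-t)(1-2Y)+2t(1-t)f.$$
If $X<a$, the factor multiplying $\Sigma$ in $E_1$ is $2\cdot\mathbf 1_{\{T'<t\}}-3(X_*-X)$. The conditional contribution is
$$\big[3(a-X)+(1-3\theta)t\big](2Y-1)-4t(1-t)f.$$
If $X>1-b$, the factor is $-2\cdot\mathbf 1_{\{T'>t\}}+3(X-X_*)$, and the contribution is
$$\big[3(X-1+b)+(1-3\theta)(1-t)\big](1-2Y)-4t(1-t)f.$$
Both square brackets are nonnegative. The events $\{X<a\}$ and $\{X>1-b\}$ depend only on $I$, so they are independent of $T$. Using $|2Y-1|\le1$, we obtain
$$2E_1\le3(a^2+b^2)+\theta(1-3\theta)+\tfrac43\theta q\le\theta+\tfrac43\theta q.$$
Altogether, $\tau-\rho\le2\theta+2\theta^2-\frac23\theta q\le2\theta(1+\theta)$.

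**Sharpness.** Let $\theta\le1/2$. Give $\alpha$ and $\beta$ increasing branches of lengths $(\theta,1-\theta)$ and $(1-\theta,\theta)$, respectively, and take $A_t=W$. Then $Y=X-\theta\pmod1$, so $\tau=1-4\theta(1-\theta)$ and $\rho=1-6\theta(1-\theta)$. ∎
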